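\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoreminf}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\er}{\widehat{\mathcal{R}}}
\newcommand{\nb}{\bar{\nu}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of Gradient Descent for Diagonal Recurrent Networks:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cayci and Eryilmaz showed that projected gradient descent trains a recurrent neural network with a diagonal recurrent matrix to small empirical risk, with a width $m$ that is logarithmic in the sample size $n$. We give a short, self-contained proof of their theorem, for every width and every number of iterations $\tau$. The proof follows one quantity: the prediction that the tangent model at the current iterate makes at a fixed reference parameter. At initialization this is a sample mean whose expectation is the label, and a first-order cancellation keeps it almost constant afterwards. No separate linearization estimate and no bound on the outputs of the trained network are needed. The same argument gives the faster rate $\cO(1/\tau+\log(n)/m)$ for a constant step-size, and it extends to gradient descent without projection. All constants are independent of the input dimension.
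\end{abstract}

\section{Introduction}
A recurrent neural network (RNN) applies the same weights at every position of its input sequence. Its output is therefore a deep composition in those weights, and its empirical risk is nonconvex. Early convergence guarantees for wide RNNs asked for a width polynomial in the sample size $n$ \cite{ALS}. For diagonal recurrent matrices and targets in a class associated with the neural tangent kernel, Cayci and Eryilmaz \cite{CE} reduced this dependence to $\log n$. Their main theorem \cite[Theorem~4.4]{CE} concerns projected gradient descent.\footnote{Statement numbers and formulas quoted from \cite{CE} refer to the arXiv text.} Its proof compares the trained network with its linearization at initialization. It controls an approximation error, a linearization error and a change-of-feature error, and combines them with uniform bounds on the output and on the gradient of the risk.

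This paper addresses two questions:
\begin{itemize}
\item Which of these estimates does the theorem need?
\item Does a shorter argument lose anything in the width, the iteration count or the dependence on memory?
\end{itemize}
We show that the approximation estimate and one mean value estimate suffice, and that nothing is lost.

\textbf{Neural tangent kernel analysis.} We work in the near-initialization regime of \cite{JGH,COB}. The closest method is that of Ji and Telgarsky \cite{JT}, for shallow ReLU networks with the logistic loss. They construct a reference parameter from a transportation mapping, evaluate the current tangent features at it, and bound the squared gradient by the risk. They also control the movement of each neuron through the accumulated risk. We borrow all four ideas. For the squared loss they point to a similar inequality in \cite{AL}, and for linear predictors such inequalities are classical \cite{CLW}. The small curvature of wide smooth networks is studied in \cite{LZB}, and is used to analyze gradient methods for feedforward networks in \cite{RK,TT,LDBDM}.

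\textbf{Recurrent neural networks.} The model, the target class and the main theorem below come from \cite{CE}. So does the observation that the recurrence matters only through the Lipschitz and smoothness constants of individual hidden states. That framework has since been applied to reinforcement learning \cite{CE2} and to shallow Transformers \cite{ACE}. The latter analysis retains the three error terms and the uniform output bound.

\subsection{Our Contributions}
The tools used here are standard. Our contribution is a shorter route through them.
\begin{itemize}
\item \textbf{One estimate for the nonlinearity.} We differentiate the tangent model with respect to its base point, and the first-order terms cancel (Proposition~\ref{prop:base}). This replaces both the linearization bound \cite[Proposition~3.6]{CE} and the change-of-feature bound. The second regularity lemma \cite[Lemma~4.2]{CE} is no longer needed.
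\item \textbf{No output bound along the trajectory.} We obtain an inequality with the best risk on both sides, and the best risk is at most the initial risk. This removes the output bound in \cite[Proposition~4.3]{CE} and the uniform bound on the gradient of the risk, without restricting the step-size.
\item \textbf{Regularity from scalar recursions.} Differentiating a hidden state along a line avoids the unrolled gradient formula and the entrywise Hessian estimates. It also removes a factor of $d$ from the smoothness constant.
\item \textbf{Better rates from the same inequality.} Width and iteration count of order $1/\epsilon$ suffice for risk $\epsilon$. The orders in \cite{CE} are $1/\epsilon^2$ with projection and $1/\epsilon^3$ without it.
\end{itemize}
The main result is Theorem~\ref{thm:main}. Its proof rests only on Section~\ref{sec:limit}, Lemma~\ref{lem:step} and Appendix~\ref{app:reg}, and the only result quoted in it is Hoeffding's inequality.

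\subsection{Notation}
We write $[k]=\{1,\dots,k\}$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\succeq$ is the coordinatewise order. The uniform law on $\{-\alpha,\alpha\}$ is $\mathsf{Rad}_\alpha$.

\section{Learning Dynamical Systems with Diagonal RNNs}
We first recall the setting of \cite{CE}.

\subsection{Empirical Risk Minimization}
An input is a sequence $\X=[X_0,\dots,X_{T-1}]\in\bR^{d\times T}$ with $\|X_t\|\le1$ for all $t$. We are given inputs $\X^{(1)},\dots,\X^{(n)}$ with labels $Y_t^{(j)}=F_t^\star(\X^{(j)})$. Random inputs are independent of the initialization, so we treat them as fixed. The empirical risk of a predictor $F_t(\cdot\,;\Phi)$ is
\[
\er(\Phi)=\frac1n\sum_{j=1}^n\sum_{t=1}^T\big(F_t(\X^{(j)};\Phi)-Y_t^{(j)}\big)^2 .
\]

\subsection{Elman-Type Networks with Diagonal Recurrence}
Let $\sigma\in C^2(\bR)$ satisfy $|\sigma|\le\sigma_0$, $|\sigma'|\le\sigma_1$ and $|\sigma''|\le\sigma_2$. A neuron with weights $\theta=(w,u)\in\bR\times\bR^d$ has hidden states
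\[
h_0=0,\qquad h_t(\X;\theta)=\sigma\big(w\,h_{t-1}(\X;\theta)+u^\top X_{t-1}\big).
\]
Gradients of $h_t$ are taken in $\theta$. Since the recurrent matrix is diagonal, the neurons do not interact, and the network is
\[
F_t(\X;\Phi)=\frac1{\sqrt m}\sum_{i=1}^m c_i\,h_t(\X;\theta_i).
\]
Here $\Phi_i=(\theta_i,c_i)$ and $\theta_i=(w_i,u_i)$. We also write $\Theta=(\theta_i)_{i\in[m]}$ and $c=(c_i)_{i\in[m]}$.

\subsection{Initialization and Gradient Descent}
The width $m$ is even and the initialization is symmetric, as in \cite{COB,CE}. Fix $\alpha\ge0$. For $i\le m/2$, draw $w_i(0)\sim\mathsf{Rad}_\alpha$, $u_i(0)\sim\mathcal N(0,I_d)$ and $c_i(0)\sim\mathsf{Rad}_1$, all independently. Set $\theta_{i+m/2}(0)=\theta_i(0)$ and $c_{i+m/2}(0)=-c_i(0)$. Then $F_t(\cdot\,;\Phi(0))=0$.

For radii $\rho=(\rho_w,\rho_u,\rho_c)\succeq0$, put $\rho_\theta=\sqrt{\rho_w^2+\rho_u^2}$. Let $\Omega_\rho$ be the closed convex set of all $\Phi$ with
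\[
|w_i-w_i(0)|\le\frac{\rho_w}{\sqrt m},\qquad
\|u_i-u_i(0)\|\le\frac{\rho_u}{\sqrt m},\qquad
|c_i-c_i(0)|\le\frac{\rho_c}{\sqrt m}\qquad(i\in[m]),
\]
and let $\Pi$ be the Euclidean projection onto it. On $\Omega_\rho$ we have
\begin{equation}\label{eq:radii}
\|\Theta-\Theta(0)\|\le\rho_\theta,\qquad \|c-c(0)\|\le\rho_c,\qquad \|\Phi-\Phi(0)\|\le\|\rho\|.
\end{equation}
We consider three algorithms with step-size $\eta>0$.
\begin{itemize}
\item \textbf{Gradient descent:} $\Phi(s+1)=\Phi(s)-\eta\nabla\er(\Phi(s))$.
\item \textbf{Projected gradient descent:} $\Phi(s+1)=\Pi\big(\Phi(s)-\eta\nabla\er(\Phi(s))\big)$.
\item \textbf{Projected stochastic gradient descent:} the projected update, with $\er$ replaced by the risk of one sample drawn uniformly and independently at each step.
\end{itemize}

\subsection{Main Results: An Overview}
The target class $\cF_{\nb}$ is defined in Section~\ref{sec:class}. In the following summaries, $\cO(\cdot)$ hides factors polynomial in $T$, the radii, the activation bounds and the memory sums \eqref{eq:mu}.

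\begin{theoreminf}[Theorem~\ref{thm:main}, informal]
Let $F^\star\in\cF_{\nb}$ and $\rho\succeq\nb$. With probability at least $1-\delta$, projected gradient descent with $\eta=1/(T\sqrt\tau)$ satisfies
\[
\min_{0\le s<\tau}\er(\Phi(s))=\cO\bigg(\frac1{\sqrt\tau}+\sqrt{\frac{\log(2nT/\delta)}{m}}\bigg).
\]
For a suitable constant step-size, the bound improves to $\cO\big(1/\tau+\log(2nT/\delta)/m\big)$.
\end{theoreminf}

\begin{theoreminf}[Theorem~\ref{thm:gd}, informal]
Let $F^\star\in\cF_{\nb}$. With probability at least $1-\delta$, gradient descent reaches risk $\epsilon$ within $\cO(1/\epsilon)$ steps, and width $\cO(\log(2nT/\delta)/\epsilon)$ suffices.
\end{theoreminf}

\section{Infinite-Width Limit and Tangent Models}\label{sec:limit}
The following lemma contains all that we need to know about the recurrence. For $a\ge0$, let
\begin{equation}\label{eq:mu}
\mu_0(a)=\sum_{k=0}^{T-1}(a\sigma_1)^k,\qquad
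\mu_1(a)=\sum_{k=0}^{T-1}(k+1)(a\sigma_1)^k,
\end{equation}
and put $\bar\sigma=\sqrt{1+\sigma_0^2}$.

\begin{lemma}[Regularity of the hidden state]\label{lem:reg}
For every input $\X$, every $t\in[T]$ and every $\theta=(w,u)$ with $|w|\le a$,
\[
\|\nabla h_t\|\le L(a):=\sigma_1\bar\sigma\mu_0(a),\qquad
\|\nabla^2h_t\|\le\beta(a):=\big(\sigma_2\bar\sigma^2\mu_0(a)+2\sigma_1^2\bar\sigma\big)\mu_1(a).
\]
\end{lemma}
\noindent The proof is an induction on $t$, given in Appendix~\ref{app:reg}. In particular,
\begin{equation}\label{eq:grad}
\|\nabla_{\Phi_i}F_t(\X;\Phi)\|^2\le\frac{c_i^2L(a)^2+\sigma_0^2}{m}\qquad\text{whenever }|w_i|\le a.
\end{equation}

\subsection{The Target Class}\label{sec:class}
Fix $\nb=(\nb_w,\nb_u,\nb_c)\succeq0$. A transportation mapping \cite{JTX} consists of measurable maps $v_w,v_c:\bR\to\bR$ and $v_u:\bR^d\to\bR^d$, which we require to satisfy $|v_w|\le\nb_w$, $\|v_u\|\le\nb_u$ and $|v_c|\le\nb_c$. Write $v(\theta)=(v_w(w),v_u(u))$ and $b=\bE\,v_c(c_1(0))$. The class $\cF_{\nb}$ consists of the systems
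\begin{equation}\label{eq:class}
F_t^\star(\X)=\bE\,Z_t(\X;\theta_1(0)),\qquad
Z_t(\X;\theta)=\ip{\nabla h_t(\X;\theta)}{v(\theta)}+b\,h_t(\X;\theta).
\end{equation}
This is the class of \cite[Section~3.2]{CE}. There $\nabla h_t$ is expanded by the chain rule, and $v_c(c_1(0))$ appears in place of $b$, which gives the same expectation by independence. By Lemma~\ref{lem:reg}, both $|Z_t(\X;\theta_i(0))|$ and $|F_t^\star(\X)|$ are at most
\[
B:=L(\alpha)\sqrt{\nb_w^2+\nb_u^2}+\sigma_0\nb_c .
\]

\subsection{Approximating $\cF_{\nb}$ by Tangent Models}
The \emph{tangent model} with base point $\Phi$, evaluated at $\Psi=(\theta_i',c_i')_{i\in[m]}$, is
\begin{equation}\label{eq:tangent}
\begin{aligned}
F_t^{\Phi}(\X;\Psi)&:=F_t(\X;\Phi)+\ip{\nabla F_t(\X;\Phi)}{\Psi-\Phi}\\
&\phantom{:}=\frac1{\sqrt m}\sum_{i=1}^m\Big(c_i'\,h_t(\X;\theta_i)+c_i\ip{\nabla h_t(\X;\theta_i)}{\theta_i'-\theta_i}\Big).
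\end{aligned}
\end{equation}
Fix $F^\star\in\cF_{\nb}$. Following \cite{JT,CE}, define the reference parameter $\bar\Phi$ by
\[
\bar\theta_i=\theta_i(0)+\frac{c_i(0)\,v(\theta_i(0))}{\sqrt m},\qquad
\bar c_i=c_i(0)+\frac b{\sqrt m}.
\]
Then $\bar\Phi\in\Omega_{\nb}$, and so $\|\bar\Phi-\Phi(0)\|\le\|\nb\|$. We show that $F_t^\Phi(\cdot\,;\bar\Phi)$ fits the labels, first for $\Phi=\Phi(0)$ and then for every nearby $\Phi$. The first step is the sampling argument of \cite[Proposition~3.5]{CE}.

\begin{proposition}[Sampling at initialization]\label{prop:sample}
Let $\delta\in(0,1)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\big|F_t^{\Phi(0)}(\X^{(j)};\bar\Phi)-Y_t^{(j)}\big|\le2B\sqrt{\frac{\log(2nT/\delta)}m}
\qquad\text{for all }j\in[n],\ t\in[T].
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{eq:tangent} and the symmetry of the initialization,
\[
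F_t^{\Phi(0)}(\X;\bar\Phi)=\frac2m\sum_{i=1}^{m/2}Z_t(\X;\theta_i(0)).
\]
Hoeffding's inequality \cite{H} states that the average of $N$ i.i.d.\ variables in $[-B,B]$ is within $B\sqrt{2\log(2/p)/N}$ of its mean with probability at least $1-p$. Take $N=m/2$ and $p=\delta/(nT)$, and use a union bound over $j$ and $t$.
\end{proof}

\begin{proposition}[Moving the base point]\label{prop:base}
Let $a\ge\alpha$, $L=L(a)$ and $\beta=\beta(a)$. If $\Phi$ satisfies $\max_i|w_i|\le a$, then for all $\Psi$, $\X$ and $t\in[T]$,
\[
\big|F_t^{\Phi}(\X;\Psi)-F_t^{\Phi(0)}(\X;\Psi)\big|
\le\frac{\|\Psi-\Phi(0)\|+\|\Phi-\Phi(0)\|}{\sqrt m}
\Big((\beta+L)\|\Theta-\Theta(0)\|+L\|c-c(0)\|\Big).
\]
\end{proposition}
\begin{proof}
Write $h=h_t(\X;\cdot)$. The $i$th summand in \eqref{eq:tangent} equals
\[
c_i(0)\Big[h(\theta_i)+\ip{\nabla h(\theta_i)}{\theta_i'-\theta_i}\Big]
+\big(c_i'-c_i(0)\big)h(\theta_i)
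+\big(c_i-c_i(0)\big)\ip{\nabla h(\theta_i)}{\theta_i'-\theta_i}.
\]
The gradient of the square bracket in $\theta_i$ is $\nabla^2h(\theta_i)(\theta_i'-\theta_i)$, because the two terms $\pm\nabla h(\theta_i)$ cancel.

Let $D_i=\|\Psi_i-\Phi_i(0)\|+\|\Phi_i-\Phi_i(0)\|$. This number bounds $|c_i'-c_i(0)|$, as well as the distance from $\theta_i'$ to any point of the segment $[\theta_i(0),\theta_i]$. Lemma~\ref{lem:reg} applies on that segment. Hence, as the base point moves from $\Phi_i(0)$ to $\Phi_i$, the three terms change by at most
\[
\beta D_i\|\theta_i-\theta_i(0)\|,\qquad LD_i\|\theta_i-\theta_i(0)\|,\qquad LD_i|c_i-c_i(0)|.
\]
The first two bounds come from the mean value theorem, and the third holds because that term starts at zero. Now sum over $i$, using Cauchy--Schwarz and $(\sum_iD_i^2)^{1/2}\le\|\Psi-\Phi(0)\|+\|\Phi-\Phi(0)\|$.
\end{proof}

\section{Convergence of Gradient Descent: Rates and Analysis}

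\subsection{A One-Step Inequality}
The next lemma is a squared-loss version of the distance inequality in \cite{JT}. It holds for any differentiable predictor.

\begin{lemma}\label{lem:step}
Suppose that at a point $\Phi$, for all $j\in[n]$ and $t\in[T]$,
\[
\|\nabla F_t(\X^{(j)};\Phi)\|\le K\qquad\text{and}\qquad
\big|F_t^\Phi(\X^{(j)};\bar\Phi)-Y_t^{(j)}\big|\le E/\sqrt m .
\]
Then, with $R=\er(\Phi)$,
\[
\|\Phi-\eta\nabla\er(\Phi)-\bar\Phi\|^2\le\|\Phi-\bar\Phi\|^2-4\eta\Big(R-E\sqrt{TR/m}-\eta TK^2R\Big).
\]
\end{lemma}
\begin{proof}
Let $r_{jt}=F_t(\X^{(j)};\Phi)-Y_t^{(j)}$. Then $\nabla\er(\Phi)=\frac2n\sum_{j,t}r_{jt}\nabla F_t(\X^{(j)};\Phi)$, and $\frac1n\sum_{j,t}|r_{jt}|\le\sqrt{TR}$ by Cauchy--Schwarz. The second hypothesis says that $\ip{\nabla F_t(\X^{(j)};\Phi)}{\Phi-\bar\Phi}$ is within $E/\sqrt m$ of $r_{jt}$. Therefore
\[
\ip{\nabla\er(\Phi)}{\Phi-\bar\Phi}\ge2R-2E\sqrt{TR/m},\qquad
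\|\nabla\er(\Phi)\|^2\le4TK^2R .
\]
Expanding the square gives the claim.
\end{proof}

\subsection{Convergence of Projected Gradient Descent}

\begin{theorem}[Projected gradient descent]\label{thm:main}
Let $F^\star\in\cF_{\nb}$, $\rho\succeq\nb$ and $\delta\in(0,1)$. Put $\alpha_m=\alpha+\rho_w/\sqrt m$, $\kappa=1+\rho_c/\sqrt m$, $L=L(\alpha_m)$, $\beta=\beta(\alpha_m)$, and
\[
K=\sqrt{\kappa^2L^2+\sigma_0^2},\qquad
E=(\|\nb\|+\|\rho\|)\big((\beta+L)\rho_\theta+L\rho_c\big)+2B\sqrt{\log(2nT/\delta)}.
\]
With probability at least $1-\delta$ over the initialization, projected gradient descent satisfies, for every $\tau\ge1$,
\begin{align}
\min_{0\le s<\tau}\er(\Phi(s))&\le\frac T{\sqrt\tau}\Big(\frac{\|\nb\|^2}4+K^2B^2\Big)+\frac{TBE}{\sqrt m}
&&\text{if }\eta=\frac1{T\sqrt\tau},\label{eq:main}\\
\min_{0\le s<\tau}\er(\Phi(s))&\le\frac{\|\nb\|^2}{\eta\tau}+\frac{2TE^2}m
&&\text{if }4\eta TK^2\le1.\label{eq:fast}
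\end{align}
\end{theorem}

Two remarks relate this statement to \cite{CE}. The proof does not use them.

\begin{remark}[Recovering the theorem of Cayci and Eryilmaz]
Inequality \eqref{eq:main} has the hypotheses, step-size and confidence level of \cite[Theorem~4.4]{CE}. It implies the explicit bound there term by term, once three slips in the printed constants are corrected. For $\tanh$, and whenever $\sigma_1\ge1$ and $\sigma_0\le2$, it implies that bound exactly as printed. For general activations the printed bound can fail, so some correction is necessary. Appendix~\ref{app:compare} gives the details.
\end{remark}

\begin{remark}[Memory and dimension]
The constants $K$, $B$ and $E$ do not involve $d$, and they grow polynomially in $\|\rho\|$, $\mu_0(\alpha_m)$ and $\mu_1(\alpha_m)$. If $q=\alpha_m\sigma_1<1$, these two sums are at most $(1-q)^{-1}$ and $(1-q)^{-2}$ for every $T$. They grow polynomially in $T$ if $q=1$, and exponentially if $q>1$. This is the memory threshold found in \cite{CE}.
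\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event \eqref{eq:event}. Both hypotheses of Lemma~\ref{lem:step} hold throughout $\Omega_\rho$: the first by \eqref{eq:grad}, and the second by \eqref{eq:event}, \eqref{eq:radii} and Proposition~\ref{prop:base} with $\Psi=\bar\Phi$. Since $\bar\Phi\in\Omega_\rho$, projection does not increase the distance to $\bar\Phi$. With $R_s=\er(\Phi(s))$, the lemma therefore telescopes to
\[
\sum_{s<\tau}\Big(R_s-E\sqrt{TR_s/m}-\eta TK^2R_s\Big)\le\frac{\|\nb\|^2}{4\eta}.
\]
So for some $s<\tau$, the number $R=R_s$ satisfies
\begin{equation}\label{eq:self}
R\le\frac{\|\nb\|^2}{4\eta\tau}+\eta TK^2R+E\sqrt{TR/m}.
\end{equation}
The right side divided by $R$ is nonincreasing in $R>0$, and \eqref{eq:self} is trivial at $R=0$. Hence \eqref{eq:self} also holds for $R=\min_{s<\tau}R_s$.

The initial output is zero, so this minimum is at most $R_0\le TB^2$. Substituting this on the right of \eqref{eq:self}, with $\eta=1/(T\sqrt\tau)$, gives \eqref{eq:main}. For \eqref{eq:fast}, use instead $\eta TK^2R\le R/4$ and $E\sqrt{TR/m}\le R/2+TE^2/(2m)$.
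\end{proof}

The main theorem is now proved. The remaining convergence rates of \cite{CE} follow from the same estimates.

\begin{corollary}[Average iterate and stochastic gradients]\label{cor:avg}
In the setting of Theorem~\ref{thm:main}, run projected gradient descent or projected stochastic gradient descent with $\eta=1/(T\sqrt\tau)$. Let $\hat\Phi=\frac1\tau\sum_{s<\tau}\Phi(s)$ and $M=(K\|\rho\|+B)^2$. With probability at least $1-\delta$ over the initialization,
\[
\bE\big[\er(\hat\Phi)\,\big|\,\Phi(0)\big]\le\frac T{\sqrt\tau}\big(\|\nb\|^2+4K^2M\big)+\frac{34TE^2}m .
\]
\end{corollary}
\begin{proof}
Fix an initialization satisfying \eqref{eq:event}. On $\Omega_\rho$, the output is $K$-Lipschitz and vanishes at $\Phi(0)$, so every sample has risk at most $TM$. Lemma~\ref{lem:step} also applies to a training set with a single sample. Apply it to the data used in step $s$, and use $E\sqrt{TR/m}\le R/2+TE^2/(2m)$. Taking expectations and telescoping gives
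\[
\frac1\tau\sum_{s<\tau}\bE\,\er(\Phi(s))\le\frac{\|\nb\|^2}{2\eta\tau}+2\eta T^2K^2M+\frac{TE^2}m .
\]
By Proposition~\ref{prop:base} with $\Psi=\Phi$, the map $F_t(\X;\cdot)$ is within $2E/\sqrt m$ of an affine function on $\Omega_\rho$. Thus $F_t(\X;\hat\Phi)$ is within $4E/\sqrt m$ of $\frac1\tau\sum_{s<\tau}F_t(\X;\Phi(s))$. Convexity of the square gives $\er(\hat\Phi)\le\frac2\tau\sum_{s<\tau}\er(\Phi(s))+32TE^2/m$, and the claim follows.
\end{proof}
\noindent Since also $\er(\hat\Phi)\le TM$, the last term of the corollary may be replaced by $TE\sqrt{34M/m}$. This gives the rates of \cite[Corollaries~4.7 and~4.8]{CE}.

\subsection{Convergence of Gradient Descent without Projection}
While the risk exceeds the target, every step moves closer to $\bar\Phi$. This does the work of the projection.

\begin{theorem}[Gradient descent]\label{thm:gd}
Let $F^\star\in\cF_{\nb}$, $\epsilon>0$, $\delta\in(0,1)$ and $\Delta\in(0,1]$. Put $L=L(\alpha+\Delta)$, $\beta=\beta(\alpha+\Delta)$, and
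\[
K=\sqrt{4L^2+\sigma_0^2},\qquad E=6(\beta+2L)\|\nb\|^2+2B\sqrt{\log(2nT/\delta)}.
\]
Suppose that
\[
m\ge\frac T\epsilon\max\Big\{64E^2,\frac{K^2\|\nb\|^4}{\Delta^2}\Big\},\qquad
8\eta TK^2\le1,\qquad
\tau\ge\max\Big\{1,\frac{\|\nb\|^2}{3\eta\epsilon}\Big\}.
\]
Then, with probability at least $1-\delta$, gradient descent satisfies $\min_{0\le s<\tau}\er(\Phi(s))\le\epsilon$.
\end{theorem}
\begin{proof}
Work on the event \eqref{eq:event}, and suppose that $R_s=\er(\Phi(s))>\epsilon$ for all $s<\tau$. We prove by induction on $k\le\tau$ that
\begin{equation}\label{eq:ind}
\|\Phi(k)-\bar\Phi\|^2+3\eta\sum_{s<k}R_s\le\|\nb\|^2,\qquad
\max_i\|\Phi_i(k)-\Phi_i(0)\|\le\Delta .
\end{equation}
Both statements hold for $k=0$. Assume them up to some $k<\tau$. Then $\|\Phi(k)-\Phi(0)\|\le2\|\nb\|$, $|w_i(k)|\le\alpha+\Delta$ and $|c_i(k)|\le2$. By \eqref{eq:grad}, \eqref{eq:event} and Proposition~\ref{prop:base}, Lemma~\ref{lem:step} applies at $\Phi(k)$ with the present $K$ and $E$. Each of $E\sqrt{TR_k/m}$ and $\eta TK^2R_k$ is at most $R_k/8$. The squared distance to $\bar\Phi$ thus drops by at least $3\eta R_k$, which proves the first statement for $k+1$.

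By \eqref{eq:grad} and Cauchy--Schwarz, $\|\nabla_{\Phi_i}\er(\Phi(s))\|\le2K\sqrt{TR_s/m}$ for $s\le k$. Since $\sqrt{R_s}\le R_s/\sqrt\epsilon$,
\[
\|\Phi_i(k+1)-\Phi_i(0)\|\le2K\sqrt{\frac T{m\epsilon}}\;\eta\sum_{s\le k}R_s
\le\frac23K\|\nb\|^2\sqrt{\frac T{m\epsilon}}\le\Delta .
\]
This completes the induction. At $k=\tau$, \eqref{eq:ind} gives $3\eta\tau\epsilon<\|\nb\|^2$, a contradiction.
\end{proof}

\begin{remark}[Dependence on the target error]
For fixed $\Delta$ and a constant step-size, both $m$ and $\tau$ can be of order $1/\epsilon$. The constants in \cite[Theorem~4.9]{CE} are evaluated at $\alpha+\sqrt{2\epsilon}$. The corresponding choice $\Delta=\min\{1,\sqrt{2\epsilon}\}$ requires width $\cO(\epsilon^{-2}+\epsilon^{-1}\log(2nT/\delta))$, which is still below the order $\epsilon^{-3}\log(2nT/\delta)$ announced there. Step-sizes of order $\epsilon^2$, as used there, are also covered.
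\end{remark}

\section{Conclusion and Future Work}
The theorem of Cayci and Eryilmaz follows from one fact: every tangent model based near the initialization fits the labels at the same reference parameter. The recurrence enters only through Lemma~\ref{lem:reg}. The argument needs a bounded second derivative of the activation, and it needs the output to be a sum over noninteracting neurons. It would be useful to find equally short proofs for ReLU activations and for dense recurrent matrices.

\appendix
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
\begin{proof}
Let dots denote derivatives in $\theta$ along a fixed unit vector $(\dot w,\dot u)$. Put $z_t=wh_{t-1}+u^\top X_{t-1}$, $q=a\sigma_1$ and $g_t=\sum_{k<t}q^k$. We have $\dot h_0=\ddot h_0=0$ and
\begin{gather*}
\dot z_t=\big(\dot wh_{t-1}+\dot u^\top X_{t-1}\big)+w\dot h_{t-1},\qquad \dot h_t=\sigma'(z_t)\dot z_t,\\
\ddot h_t=\sigma''(z_t)\dot z_t^2+\sigma'(z_t)\big(2\dot w\dot h_{t-1}+w\ddot h_{t-1}\big).
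\end{gather*}
By Cauchy--Schwarz, $|\dot wh_{t-1}+\dot u^\top X_{t-1}|\le\bar\sigma$. Since $g_t=1+qg_{t-1}$, induction gives $|\dot z_t|\le\bar\sigma g_t$ and $|\dot h_t|\le\sigma_1\bar\sigma g_t\le L(a)$.

With $C=\sigma_2\bar\sigma^2\mu_0(a)+2\sigma_1^2\bar\sigma$, it follows that $|\ddot h_t|\le Cg_t+q|\ddot h_{t-1}|$. Hence
\[
|\ddot h_t|\le C\sum_{k<t}q^kg_{t-k}=C\sum_{k<t}(k+1)q^k\le\beta(a).
\]
The direction was arbitrary and the Hessian is symmetric, so both norm bounds follow.
\end{proof}

\section{Comparison with the Original Constants}\label{app:compare}
We use the notation of Theorem~\ref{thm:main}, and put $y(a)=\|\nb\|\big(\sigma_1\mu_0(a)(1+\sigma_0)+\sigma_0\big)$. The bound in \cite[Theorem~4.4]{CE} has the form
\begin{equation}\label{eq:orig}
\frac T{\sqrt\tau}\Big(\frac{\|\nb\|^2}4+G^2\Big)+\frac{T\varphi\cdot\mathsf{err}}{\sqrt m}.
\end{equation}
With $L_T$ and $\beta_T$ denoting Lipschitz and smoothness constants of the hidden state,
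\begin{align*}
\varphi&=L_T\rho_\theta+\sigma_0\rho_c+y(\alpha),\\
\mathsf{err}&\ge(\|\nb\|+\|\rho\|)\big((\beta_T+L_T)\rho_\theta+L_T\rho_c\big)+y(\alpha_m)\sqrt{\log(2nT/\delta)}.
\end{align*}
The second line omits two nonnegative linearization terms. The gradient estimate in the proof in \cite{CE} gives $G=\varphi(\kappa L_T+\sigma_0)$.

\textbf{Term-by-term comparison.} Take $L_T=L$ and $\beta_T=\beta$, or any larger values. We have $B\le y(\alpha)\le y(\alpha_m)$, and $B\le L_T\rho_\theta+\sigma_0\rho_c$ because $\rho\succeq\nb$. Consequently
\[
B\le\varphi/2,\qquad KB\le G/2,\qquad E\le2\,\mathsf{err}.
\]
So the right side of \eqref{eq:main} is at most \eqref{eq:orig}.

\textbf{The printed constants.} The formulas printed in \cite{CE} differ from these in three places.
\begin{enumerate}
\item $G$ appears in the theorem as $\varphi\kappa L_T+\sigma_0$, with a misplaced parenthesis.
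\item $L_T$ appears as $L^2$, which is the bound proved there for the \emph{squared} gradient norm.
\item With $\mu_k=\mu_k(\alpha_m)$, the closed form given for $\beta_T$ is
\[
\sigma_1^2\mu_0^2(\sqrt d+d+\sigma_0)+\sqrt d\,\sigma_1^2\mu_1+\sigma_2(1+\alpha_m\sigma_1\mu_0)\mu_1(2\sigma_0\sqrt d+d+\sigma_0).
\]
This is linear in $\sigma_0$, whereas $\partial_w^2h_2=\sigma''(z_2)h_1^2$ can be quadratic in $\sigma_0$. For every activation, our $\beta$ is within the order $d\mu_0\mu_1$ stated in \cite[Lemma~4.1]{CE}.
\end{enumerate}

None of these matters if $\sigma_1\ge1$ and $\sigma_0\le2$. In that case $L^2\ge L\ge\sigma_0$, so the printed $L_T$ is at least $L$, and $G/2\le\varphi\kappa L_T$. Using $d\ge1$, $\mu_0^2\ge\mu_1$ and $1+\alpha_m\sigma_1\mu_0\ge\mu_0$, the printed $\beta_T$ is at least
\[
\sigma_1^2(3+\sigma_0)\mu_1+\sigma_2(1+3\sigma_0)\mu_0\mu_1\ge\beta .
\]
Thus \eqref{eq:main} implies the printed inequality itself.

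In general the first correction cannot be omitted. Take $n=T=\tau=1$, $X_0=0$, $\sigma(z)=\cos(z/10)$, $\rho=\nb=(0,0,4)$ and $v_c\equiv4$. Then $\er(\Phi(0))=16$ and $\varphi=8.8$. As $m\to\infty$, the printed bound tends to $4+(8.8L_T+1)^2$. This is less than $10$ both for $L_T=L=\sqrt2/10$ and for $L_T=L^2$.

\end{document}
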